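# Limits of Accuracy Matching in Newton Multilevel FEM for Superquadratic Problems with Singular Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

A Newton multilevel FEM chooses a mesh for each Newton correction. This paper asks how fast the best choice can make the outer iteration converge. We study the model functional $\int(1+|\nabla u|^2)^p-gu$ of Deuflhard and Weiser for $p>1$ in dimension $d\ge2$, with linear elements on nested shape regular meshes. We construct a load $g\in H^{-1}$, in $L^2$ if $d\geq 3$, for which the energy error after $K$ steps is at least $c\,e^{-CK^2}$ on *every* such mesh sequence. For this load, no accuracy matching yields a convergence order above one. The same bound holds for power-type point singularities on mildly graded meshes. There, shrinking the local mesh size by a bounded factor per step, or raising it to a fixed power, gives at best linear convergence. For a radial point singularity on a regular polygon with sufficiently many sides, we construct an intermediate schedule that attains the bound. In this example the least number of Newton steps needed for an energy tolerance TOL on mildly graded meshes is of exact order $\sqrt{\log(1/\mathrm{TOL})}$, and $O(1/\mathrm{TOL})$ triangles in total suffice.

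## 1 Introduction

Deuflhard and Weiser [8] derived two ways of matching the discretization error of a Newton correction to the outer iteration: a *linear* and a *quadratic* convergence mode. Given a finite affine conjugate Lipschitz constant, these reach a tolerance TOL in $O(\log(1/\mathrm{TOL}))$ and $O(\log\log(1/\mathrm{TOL}))$ steps. Related positive results are the analysis of one step per level by Bank and Rose [3], the mesh independence theorems [1, 7, 15], and the two-grid and multilevel linearizations [2, 9, 17], where one step raises the mesh size to a power. The recent adaptive theory [4] assumes a locally Lipschitz derivative and is applied to semilinear problems. For $p$-Laplace problems, iteration counts are reported to grow under refinement [6], and Loisel [13] estimates such counts for barrier methods. Finite dimensional examples of merely linear convergence are also known, see e.g. [11]. We know of no earlier lower bound that holds for *all* choices of meshes. The distinction matters, because a less accurate correction can lead to faster convergence. The present paper gives such a bound for the test functional of [8], with loads that make the gradient of the solution unbounded.

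In Section 2, the Newton equation is read *backwards*, as a nonlinear elliptic equation for the old iterate. This shows that an excessive gradient decays by at most a fixed factor per step. In Section 3.1 we show that refining by a factor $R$ at a singularity creates an excess that is a power of $R$. A run of $K$ steps can therefore exploit only a factor $e^{CK}$ per step, and $e^{CK^2}$ in all. Section 3.2 draws the consequences for accuracy matching. Section 4 constructs a planar example in which the bound is attained.

## 2 A backward estimate for Newton–Galerkin iterates

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope. Let $q=2p>2$, $q'=q/(q-1)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $g\in W^{-1,q'}(\Omega)$ consider

$$f(u)=\int_\Omega\langle\nabla u\rangle^q-\langle g,u\rangle=\min,\qquad u\in W_0^{1,q}(\Omega),$$

with minimizer $u^*$. Put $a(\xi)=q\langle\xi\rangle^{q-2}\xi$ and $A=Da$. Then $A(\xi)\asymp\langle\xi\rangle^{q-2}\mathrm{Id}$, where $\asymp$ denotes two-sided bounds up to constants. By Taylor's formula the *energy error* satisfies

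$$E(u):=f(u)-f(u^*)\asymp\int_\Omega(\langle\nabla u\rangle+\langle\nabla u^*\rangle)^{q-2}|\nabla(u-u^*)|^2\ \ge\ \|\nabla(u-u^*)\|_q^q. \tag{2.1}$$

A conforming simplicial mesh is *$\Lambda$-regular* if each element diameter $h_T$ is at most $\Lambda$ times the inradius of $T$, and at most $\Lambda h_{T'}$ for every $T'$ touching $T$. The nodal interpolant $\Pi$ then satisfies

$$\|\nabla(\varphi-\Pi\varphi)\|_{\infty,T}\le\Lambda_0h_T\|\nabla^2\varphi\|_{\infty,T} \tag{2.2}$$

with $\Lambda_0$ bounded in terms of $\Lambda$. For $d=2$, $\Lambda_0$ is bounded in terms of the largest angle alone, by Rolle's theorem on the two edges enclosing that angle.

Let $\mathcal T_0,\dots,\mathcal T_K$, $K\geq1$, be nested $\Lambda$-regular meshes, with repetitions allowed. Let $V_k\subset W_0^{1,q}(\Omega)$ be their linear finite element spaces. From any $u^0\in V_0$, define $u^{k+1}\in V_{k+1}$ by

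$$\int_\Omega\big[A(\nabla u^k)\nabla(u^{k+1}-u^k)+\lambda_ka(\nabla u^k)\big]\cdot\nabla v=\lambda_k\langle g,v\rangle,\qquad v\in V_{k+1}. \tag{2.3}$$

For $\lambda_k=1$ this is the Newton–FEM of [8], and an accuracy matching is a rule for selecting $\mathcal T_{k+1}$. We also admit damping factors $\lambda_k\in[\lambda_{\min},1]$ with fixed $\lambda_{\min}>0$.

We first need a discrete version of the comparison with $q$-harmonic functions used in [5, 10]. The treatment of the cutoff follows [14]. Mean values are denoted by $\operatorname{av}$.

**Lemma 2.1** *There is $C_0=C_0(d,q)$ such that for each $\tau\in(0,\frac12)$ there are $\varepsilon\in(0,1]$ and $C_1$, depending only on $d,q,\tau,\Lambda_0$, with the following property. Let $B_r\subset\Omega$ be a ball. Let $V$ be either $W_0^{1,q}(\Omega)$ or the finite element space of a mesh with (2.2) whose elements meeting $B_r$ have diameter at most $\varepsilon r$. If $u\in V$ satisfies*

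$$\int|\nabla u|^{q-2}\nabla u\cdot\nabla v=\int G\cdot\nabla v \tag{2.4}$$

*for all $v\in V$ with compact support in $B_r$, then*

$$\operatorname{av}_{B_{\tau r}}|\nabla u|^q\le C_0\operatorname{av}_{B_r}|\nabla u|^q+C_1\operatorname{av}_{B_r}|G|^{q'}.$$

**Proof.** Every $q$-harmonic function in $W^{1,q}(B_1)$ obeys $\sup_{B_{1/2}}|\nabla u|^q\le C(d,q)\operatorname{av}_{B_1}|\nabla u|^q$, see [12]. Take $C_0=C(d,q)+1$, and suppose that the claim fails for $\varepsilon=1/i$, $C_1=i$ and every $i$. After scaling and subtracting constants, we obtain $u_i$ of mean zero on $B_1$ with

$$\operatorname{av}_{B_1}|\nabla u_i|^q=1,\qquad \operatorname{av}_{B_\tau}|\nabla u_i|^q>C_0,\qquad \operatorname{av}_{B_1}|G_i|^{q'}\le\tau^{-d}/i.$$

A subsequence converges to some $u$, weakly in $W^{1,q}$ and strongly in $L^q$. Write $S_i=|\nabla u_i|^{q-2}\nabla u_i$ and $S=|\nabla u|^{q-2}\nabla u$.

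Let $0\le\zeta\in C_c^\infty(B_1)$ and let $\varphi$ be smooth. Test with $\Pi_i(\zeta(u_i-\varphi))$, where $\Pi_i$ is the identity in the continuous case. In the discrete case $u_i$ is affine on each $T$, so $|T|\,\|u_i\|_{\infty,T}^q\le C\int_T|u_i|^q$. Thus (2.2) shows that the interpolation error is $O(1/i)$ in $W^{1,q}$. Hence

$$\int S_i\cdot\nabla(\zeta(u_i-\varphi))\to0.$$

As $S_i$ is bounded in $L^{q'}$, this extends by density to $\varphi=u$. It follows that

$$c\int\zeta|\nabla(u_i-u)|^q\le\int\zeta(S_i-S)\cdot\nabla(u_i-u)\to0.$$

Testing with $\Pi_i\varphi$ for $\varphi\in C_c^\infty(B_1)$ now shows that $u$ is $q$-harmonic. But $\operatorname{av}_{B_1}|\nabla u|^q\le1$ and $\operatorname{av}_{B_\tau}|\nabla u|^q\ge C_0$, a contradiction. ∎

Now fix a point $x$ and write $B_r=B_r(x)$. Let $r_0<1$ with $B_{r_0}\subset\Omega$, let $0<\gamma<d/q'$, and put $\mu=\gamma/(q-1)$. We assume the *upper load bound*

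$$|\langle g,v\rangle|\le\Gamma r^{d/q'-\gamma}\|\nabla v\|_q,\qquad v\in W_0^{1,q}(B_r),\quad r\le r_0. \tag{2.5}$$

It says that the flux grows at most like $r^{-\gamma}$, which corresponds to a gradient of size $r^{-\mu}$.

Let $\tau<\frac12$ be a power of $\frac13$ with $2C_0\tau^{\mu q}\le\frac12$. **From here on, $\varepsilon=\varepsilon(d,q,\gamma,\Lambda_0)$ is the corresponding number from Lemma 2.1.** Put $r_j=r_0\tau^j$, and let $\rho_k$ be the largest diameter of an element of $\mathcal T_k$ containing $x$.

Call $j$ *exceptional* if, for some $k<K$, we have $\rho_k\le r_j$ and an element of $\mathcal T_k$ of diameter greater than $\varepsilon r_j$ meets $B_{r_j}$. Let $N$ be the number of exceptional indices. Finally, set

$$r_*=E(u^K)^{1/d},\qquad R_k=\min\{r_0,\max\{\rho_k,r_*\}\}\quad(0\le k\le K).$$

In Sections 2 and 3, constants may depend on $\Omega,q,\gamma,\Gamma,r_0,\|g\|_{W^{-1,q'}},\Lambda,\Lambda_0,\lambda_{\min}$. They do not depend on $K$, $x$, $u^0$ or the particular meshes, unless stated.

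**Theorem 2.2** *Assume (2.5) and $r_*\le r_0$. Then*

$$\operatorname{av}_{B_r}\langle\nabla u^k\rangle^q\le C^{K+N}r^{-\mu q}\qquad\text{for }0\le k\le K,\quad R_k\le r\le r_0. \tag{2.6}$$

**Proof.** From $A(\xi)\xi=(q-1)a(\xi)-q(q-2)\langle\xi\rangle^{q-4}\xi$ we get

$$A(\xi)\xi-\lambda_ka(\xi)=q(q-1-\lambda_k)|\xi|^{q-2}\xi+O(\langle\xi\rangle^{q-2}),$$

where $q-1-\lambda_k\ge q-2>0$. By duality we may write $\langle g,v\rangle=\int\sigma\cdot\nabla v$, either on $\Omega$ with $\|\sigma\|_{q'}\le C$, or on $B_r$ with $\operatorname{av}_{B_r}|\sigma|^{q'}\le Cr^{-\mu q}$. Then (2.3) says that the *old* iterate $u^k\in V_{k+1}$ solves (2.4), with

$$|G|\le C\big(\langle\nabla u^k\rangle^{q-2}\langle\nabla u^{k+1}\rangle+|\sigma|\big).$$

Young's inequality gives, for any $\eta>0$,

$$|G|^{q'}\le\eta|\nabla u^k|^q+C_\eta\big(|\nabla u^{k+1}|^q+|\sigma|^{q'}+1\big). \tag{2.7}$$

On $\Omega$, take $v=u^k$ and $\eta=\frac12$. This yields $\|\nabla u^k\|_q^q\le C(\|\nabla u^{k+1}\|_q^q+1)$. Since $E(u^K)\le1$, we obtain

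$$\|\nabla u^k\|_q^q\le C^{K-k+1}. \tag{2.8}$$

Let $\Psi_k(j)=r_j^{\mu q}\operatorname{av}_{B_{r_j}}|\nabla u^k|^q$. We always have $\Psi_k(j+1)\le\tau^{-d}\Psi_k(j)$. Suppose that $k<K$, $r_j\ge\rho_k$, and $j$ is not exceptional. By nestedness, Lemma 2.1 applies to $V_{k+1}$ on $B_{r_j}$. With $\eta=C_0/C_1$ it gives

$$\Psi_k(j+1)\le\tfrac12\Psi_k(j)+C_2\big(\Psi_{k+1}(j)+1\big). \tag{2.9}$$

The minimizer also solves (2.4), with $|G|\le C(\langle\nabla u^*\rangle^{q-2}+|\sigma|)$. Its scaled averages therefore satisfy $\Psi_*(j+1)\le\frac12\Psi_*(j)+C$ for all $j$, and are bounded. By (2.1), $\Psi_K(j)\le C$ whenever $r_j\ge r_*$.

Let $N(j)$ count the exceptional indices below $j$. We claim that, for a large constant $M\ge4C_2$,

$$\Psi_k(j)\le M^{K-k+1}\tau^{-dN(j)}\qquad\text{whenever }r_j\ge R_k.$$

This holds for $k=K$, and for $j=0$ by (2.8). We use induction downwards in $k$ and upwards in $j$. If $r_{j+1}\ge R_k$, then $r_j\ge\rho_k$ and $r_j\ge R_{k+1}$. The claim for $j+1$ follows from the trivial bound if $j$ is exceptional, and from (2.9) otherwise. Passing to radii between the $r_j$ costs a factor $\tau^{-d}$. ∎

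The proof uses no regularity of the linearized coefficient $A(\nabla u^k)$, which may jump and have arbitrarily large contrast.

## 3 Lower bounds for Newton–Galerkin methods

### 3.1 The usable refinement per step

We add a *lower load bound*: on $B_{r_0}$, let $g$ be a nonnegative measure with

$$g(B_r)\ge\kappa r^{d-1-\gamma},\qquad r\le r_0, \tag{3.1}$$

for some $\kappa\in(0,1]$.

**Theorem 3.1** *Assume (2.5) and (3.1), and put $D=K+N+\log(1/\kappa)$. Then the following hold, with $C$ independent of $\kappa$.*

*I. If $r_*\le r_0$ and $R_{K+1}:=r_*$, then*

$$R_k\le e^{CD}R_{k+1},\qquad 0\le k\le K. \tag{3.2}$$

*II. In all cases, $E(u^K)\ge\min\{\rho_0,r_0\}^d\,e^{-CKD}$.*

**Proof.** Part II is trivial for $r_*>r_0$. Otherwise it follows by multiplying the inequalities (3.2). We prove Part I.

Assign to each node the largest diameter of an adjacent element, and interpolate linearly. The resulting function lies between $h_T$ and $\Lambda h_T$ on $T$, and its gradient is bounded in terms of $\Lambda$. Consequently

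$$c\rho_k-C|y-x|\le h_T\le C(\rho_k+|y-x|),\qquad T\in\mathcal T_k,\quad y\in T\cap B_{r_0}. \tag{3.3}$$

If $\rho_k<R_k$, then $R_k=R_{k+1}=r_*$. So let $\rho_k\ge R_k$. By (3.3), for a small $c_1$, every element of $\mathcal T_k$ meeting $B_{c_1R_k}$ has diameter at least $cR_k$. It thus covers a fixed fraction of $B_{R_k}$. Since $\nabla u^k$ is piecewise constant, (2.6) implies

$$\langle\nabla u^k\rangle\le m:=e^{CD}R_k^{-\mu}\qquad\text{on }B_{c_1R_k}. \tag{3.4}$$

It suffices to prove $R_k/r\le e^{CD}$ for all $r>0$ with $R_{k+1}\le r\le c_2R_k$, where $c_2$ is a small constant.

Let $k<K$. Then $r\ge\rho_{k+1}$. By (3.3), interpolating a radial cutoff gives $0\le v\in V_{k+1}$ with $v=1$ on $B_r$, $|\nabla v|\le C/r$, and support in $B_{Cr}\subset B_{c_1R_k}$. Insert $v$ in (2.3), and use (3.4) for $u^k$ and (2.6) for $u^{k+1}$:

$$\lambda_{\min}\kappa r^{-\gamma}\le Cm^{q-2}\big(m+\operatorname{av}_{B_{Cr}}|\nabla u^{k+1}|\big)\le e^{CD}R_k^{-\mu(q-2)}r^{-\mu}.$$

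Since $\gamma-\mu=\mu(q-2)>0$, this gives $R_k/r\le e^{CD}$.

Let $k=K$. Then $r\ge r_*$, so (2.1) and (3.4) give $\operatorname{av}_{B_{2r}}\langle\nabla u^*\rangle^q\le Cm^q$. Test the equation of $u^*$ with a cutoff between $B_r$ and $B_{2r}$. This gives $\kappa r^{-\gamma}\le Cm^{q-1}\le e^{CD}R_K^{-\gamma}$, as required. ∎

### 3.2 Consequences for accuracy matching

**Arbitrary meshes.** At a given point, the meshes could have many exceptional scales. We therefore use a load with singularities at a dense set of points in a cube, and select $x$ after the meshes are known.

**Theorem 3.2** *Let $d\ge2$, $q>2$ and $1\le t<d$. There is a nonnegative $g\in L^t(\Omega)\cap H^{-1}(\Omega)$ with the following property. For all $\Lambda$ and $\lambda_{\min}$ there is $C$ such that every iteration (2.3) on nested $\Lambda$-regular meshes, from any $u^0\in V_0$, satisfies*

$$E(u^K)\ge h_{\min}^d\,e^{-CK^2},\qquad K\ge1,$$

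*where $h_{\min}$ is the smallest element diameter of $\mathcal T_0$.*

**Proof.** Increasing $t$, we may assume $\max\{q',2d/(d+2)\}<t<d$. Then $L^t\subset H^{-1}\subset W^{-1,q'}$. Choose $\gamma>0$ with $(1+\gamma)t<d$, and then $\theta\in(0,1)$ with

$$3^{(1+\gamma)t-d}\big(1+(3^d-1)\theta^t\big)<1. \tag{3.5}$$

Take a closed cube $Q_0\subset\Omega$ of side $l_0\le1$ at distance more than $l_0$ from $\partial\Omega$, and put $r_0=l_0/6$. Its triadic subcubes of generation $j$ have side $l_j=3^{-j}l_0$. For such a cube $Q$, let $b(Q)$ count the steps from $Q_0$ to $Q$ that do not lead to the central child. Define

$$g=\sum_{j\ge0}3^{(1+\gamma)j}\sum_{Q\text{ of generation }j}\theta^{b(Q)}\mathbf 1_Q.$$

The $t$-th power of the $L^t$ norm of the $j$-th term is $|Q_0|$ times the $j$-th power of the left side of (3.5). Hence $g\in L^t$.

On a cube $Q$ of generation $j$, the earlier terms sum to at most $C3^{(1+\gamma)j}$. The remaining terms form a rescaled copy of $g$, multiplied by at most $3^{(1+\gamma)j}$. Therefore $(\operatorname{av}_{B_r(x)}g^t)^{1/t}\le Cr^{-1-\gamma}$ for all $x\in Q_0$ and $r\le r_0$. The inequalities of Hölder and Poincaré give (2.5), uniformly in $x$.

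Suppose $x$ is the limit of a chain $Q_0\supset Q_1\supset\cdots$ with at most $b$ noncentral steps. The first cube of the chain with diameter less than $r$ lies in $B_r(x)$. This gives (3.1) with $\kappa=c\theta^b$.

Given the meshes, we build such a chain with a counter $k$, initially $0$. At generation $j$, let $Q_j'$ be the cube of side $2l_j/3$ concentric with $Q_j$.

- Suppose $k<K$ and some $T\in\mathcal T_k$ with $h_T>\varepsilon l_j/6$ meets $Q_j'$. Shrinking $T$ about a common point shows that $T\cap Q_j$ contains a ball of radius $\varepsilon l_j/(6\Lambda)$. It therefore contains a cube of generation $j+m$, with $m=m(d,\varepsilon,\Lambda)$. *Descend* to that cube in $m$ steps and increase $k$ by one.
- Otherwise pass to the central child.

At most $mK$ steps belong to descents, so $\log(1/\kappa)\le CK$.

Consider any other step, starting at $Q_j$. Then $B_{l_j/6}(x)\subset Q_j'$. Each mesh with index below the current counter has an element containing $Q_j$, so its value of $\rho$ exceeds $l_j/6$. By nestedness, the remaining meshes of index less than $K$ have no element of diameter greater than $\varepsilon l_j/6$ meeting $Q_j'$. Thus $l_j/6$ is not an exceptional radius. Every $r_i$ has the form $l_j/6$, so $N\le mK$. Hence $D\le CK$, and Theorem 3.1.II applies. ∎

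For this load, at least $c\sqrt{\log(1/\mathrm{TOL})}$ steps are needed as $\mathrm{TOL}\to0$. This remains true if $u^0$ is the Galerkin solution on an arbitrarily fine fixed mesh and the later meshes are chosen with knowledge of $u^*$. There is no conflict with the convergence theorems of [8], which presuppose a finite Lipschitz constant in function space.

**Point singularities.** Conditions (2.5) and (3.1) hold for $g(y)=|y-x|^{-1-\gamma}$ with $0<\gamma<d/2$, which lies in $H^{-1}$. They also hold for a point load at $x$ if $q>d$, with $\gamma=d-1$. In both cases $g$ is a multiple of the divergence of $(y-x)|y-x|^{-1-\gamma}$.

Call the meshes *mildly graded* if, for a fixed $L$,

$$h_T\le\max\{L\rho_k,\ \varepsilon\operatorname{dist}(x,T)\},\qquad T\in\mathcal T_k. \tag{3.6}$$

This includes quasi-uniform meshes, and every algebraic grading $h_T\le C\rho_k^{s}(\rho_k+\operatorname{dist}(x,T))^{1-s}$ with fixed $0<s\le1$. Parts II and III below model the mesh schedules of the linear and the quadratic mode.

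**Corollary 3.3** *Assume (2.5), (3.1) and (3.6), and let $c_0>0$. With $C$ depending also on $\kappa,L,\rho_0,c_0$, the following hold.*

*I. Every schedule satisfies $E(u^K)\ge e^{-CK^2}$.*

*II. If $\rho_{k+1}\ge c_0\rho_k$ for all $k$, then $E(u^K)\ge e^{-CK}$.*

*III. If $\rho_0\le r_0$ and $\rho_{k+1}\le\rho_k^{1+c_0}$ for all $k$, then $E(u^K)\ge e^{-CK}$.*

**Proof.** We may assume $r_*\le\min\{\rho_0,r_0\}$. By (3.6), an exceptional $r_j$ lies in $[\rho_k,L\rho_k/\varepsilon]$ for some $k<K$. Thus $D\le CK$, which gives I. Part II follows from (3.2) with $k=K$.

For III, let $j\le K$ be the last index with $\rho_j\ge r_*$. Then $R_i=\rho_i$ for $i\le j$, and $R_{j+1}=r_*$. If $j=0$, apply (3.2) once. Otherwise

$$c_0\log(1/\rho_{j-1})\le\log(\rho_{j-1}/\rho_j)\le CK,$$

and two applications of (3.2) give $\log(1/r_*)\le CK$. ∎

## 4 A convergence mode that attains the bound

Let $\Omega\subset\mathbb R^2$ be the regular $n$-gon inscribed in the unit circle. Fix $q>2$, $0<\gamma\le1$, and a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put

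$$\sigma(y)=-\chi(|y|)\,|y|^{-1-\gamma}y,\qquad g=-\operatorname{div}\sigma,\qquad\beta=2-\mu q\in(0,2).$$

The load is smooth away from $x=0$ and satisfies (2.5) and (3.1) with $r_0=\frac14$. For $\gamma<1$ it lies in $H^{-1}$. For $\gamma=1$ its singular part is a point load.

The minimizer is radial, with $a(\nabla u^*)=\sigma$. Writing $w(y)=|y|^{-\mu}$, we have

$$\langle\nabla u^*\rangle\asymp w,\qquad|\nabla^2u^*|\le Cw/|y|. \tag{4.1}$$

In this section $C$ is independent of $n$ and $K$, while $C_n$ may depend on $n$. *Symmetric* means invariant under rotation by $2\pi/n$.

**Theorem 4.1** *Let $n$ be sufficiently large, and let $\mathcal T_0$ be the fan of $n$ triangles with apex $0$. For every $K\ge1$ there is a sequence of at most $C_nK$ nested meshes starting at $\mathcal T_0$ with the following properties.*

*I. The meshes are $C_n$-regular, satisfy (2.2) with an absolute constant $\Lambda_0$, and satisfy (3.6) with $L=1$.*

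*II. The undamped iteration (2.3) from $u^0=0$ ends with energy error at most $C_n2^{-\beta K^2}$.*

*III. The number of triangles, summed over all steps, is at most $C_n2^{\beta K^2}$.*

Together with Corollary 3.3.I, this shows that the least number of steps needed for $E\le\mathrm{TOL}$, among all mesh sequences from $\mathcal T_0$ with property I, is

$$\Theta\big(\sqrt{\log(1/\mathrm{TOL})}\,\big).$$

The schedule first refines towards the singularity, then waits for the excess to decay, and finally refines the rest of the domain. We prepare the proof with the meshes and a linear estimate.

**Meshes.** Let $s_i=e^{-i/n}$. *Ring $i$* is the region between the boundaries of $s_i\Omega$ and $s_{i+1}\Omega$. It consists of $n$ trapezoids with sides $\asymp s_i/n$, which we cut symmetrically by diagonals. The mesh $\mathcal W_I$ consists of rings $0,\dots,I-1$ and of the *core* $s_I\Omega$, divided into a fan. These meshes are nested, and $\mathcal W_0=\mathcal T_0$.

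Now let $I=nK^2$ and $\Omega'=\Omega\setminus s_I\Omega$. Let $P$ be the piecewise affine map from the cylinder $(\mathbb R/n\mathbb Z)\times[0,I]$ onto $\Omega'$ that takes the halved unit squares of row $i$ to the halved trapezoids of ring $i$. On row $i$, the singular values of $DP$ are $\asymp s_i/n$.

A *level function* is a nonincreasing $\ell:\{0,\dots,I-1\}\to\mathbb N_0$ with

$$\ell(I-1)=0,\qquad|\ell(i)-\ell(i')|\le1+|i-i'|/n.$$

In row $i$ perform $2\ell(i)$ rounds of longest edge bisection. This gives halved squares of side $2^{-\ell(i)}$. In each such square with a hanging midpoint, draw the second diagonal and join the center to that midpoint. These added edges belong to the next level. Mapping by $P$ and adding the core gives a conforming symmetric mesh $\mathcal T[\ell]$. If $\ell\le\ell'$, then $\mathcal T[\ell']$ refines $\mathcal T[\ell]$.

Triangles outside the core are uniformly shape regular, with $h_T\le C\operatorname{dist}(0,T)/n$. Core triangles are acute. Hence $\Lambda_0$ and $\varepsilon$ do not depend on $n$, and all these meshes have property I for large $n$.

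**Linear stability.** For a function $e$ on $\Omega'$ and an exponent $\eta$, put

$$[e]_i=\sup_B\ \operatorname{rad}(B)^{-\eta}\,\|e\circ P\|_{L^2(B)}.$$

Here $B$ ranges over discs of radius at most $1$ centered in row $i$, intersected with the cylinder.

**Lemma 4.2** *Let $\mathcal A=\mathcal A^T\asymp w^{q-2}\mathrm{Id}$ on $\Omega'$. Let $X$ be the space of restrictions to $\Omega'$ of finite element functions on $\mathcal T[\ell]$ vanishing on $\partial\Omega$. Suppose that a symmetric $z\in X$ satisfies*

$$\int_{\Omega'}\mathcal A\nabla z\cdot\nabla v=\int_{\Omega'}H\cdot\nabla v,\qquad v\in X.$$

*There are $\eta\in(0,1)$ and $C$, independent of $I$, $\ell$ and of large $n$, such that the bounds $[\,|H|/w^{q-1}]_i\le2^{-\ell(i)}$ for all $i$ imply*

$$[\,|\nabla z|/w\,]_i\le C2^{-\ell(i)},\qquad|\nabla z|/w\le C2^{-\eta\ell(i)}\ \text{ on ring }i.$$

**Proof.** We apply Widman's hole filling [16] twice. For affine $\varphi$ and Lipschitz $0\le\zeta\le1$ on a shape regular triangle, we use

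$$\|\nabla\Pi(\zeta\varphi)\|_{2,T}\le C\big(\|\nabla\varphi\|_{2,T}+\|\nabla\zeta\|_\infty\|\varphi\|_{2,T}\big). \tag{4.2}$$

*Rings.* Fix $i$, and let $U_j$ be the union of the rings $i'$ with $|i'-i|\le j$. Put

$$Y_j=\int_{U_j}w^{q-2}|\nabla z|^2,\qquad F_j=\int_{U_j}w^{2-q}|H|^2.$$

The set $U_{j+1}\setminus U_j$ consists of at most an outer and an inner ring. Let $c_+$ and $c_-$ be the means of $z$ on them, with $c_+=0$ if there is no outer ring. By symmetry these are also the means on each trapezoid.

Let $\zeta$ equal $1$ on $U_j$ and fall linearly to $0$ across the two rings. Test with $v=\Pi(\zeta(z-c_+))$ on $U_j$ and further out, and with $v=c_--c_++\Pi(\zeta(z-c_-))$ further in. Then $v\in X$, $\nabla v=\nabla z$ on $U_j$, and $\nabla v=0$ off $U_{j+1}$. By (4.2) and Poincaré's inequality on trapezoids,

$$Y_j\le C(Y_{j+1}-Y_j+F_{j+1}).$$

Hence $Y_j\le\theta_1(Y_{j+1}+F_{j+1})$ with $\theta_1=C/(C+1)$. As $Y_j$ is eventually constant, $Y_0\le\sum_{j\ge1}\theta_1^jF_j$.

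Ring $i'$ contributes to $F_j$ at most

$$Cn^{-1}s_{i'}^\beta4^{-\ell(i')}\le Ce^{4|i-i'|/n}\,n^{-1}s_i^\beta4^{-\ell(i)}.$$

For large $n$ we get $Y_0\le Cn^{-1}s_i^\beta4^{-\ell(i)}$. Each trapezoid carries $1/n$ of $Y_0$. Thus the $L^2$ norm of $(|\nabla z|/w)\circ P$ on each unit square of row $i$ is at most $C2^{-\ell(i)}$.

*Discs.* Near row $i$, the function $\hat z=ns_i^{\mu-1}z\circ P$ has $|\nabla\hat z|\asymp(|\nabla z|/w)\circ P$. It solves a uniformly elliptic discrete equation whose right side field is bounded by $C(|H|/w^{q-1})\circ P$. Reflect $\hat z$ oddly across the outer boundary and evenly across the inner one, together with the mesh and the equation. All discs may then be treated as interior.

Let $\hat h\asymp2^{-\ell(i)}$ be the largest element diameter near row $i$. Let $y(r)=\int_{B_r}|\nabla\hat z|^2$ for discs with a fixed center in that row. For $\hat h\le r\le\frac14$, test with $\Pi(\zeta(\hat z-c))$, where $\zeta$ is a cutoff between $B_{2r}$ and $B_{3r}$, and $c$ is the mean on $B_{4r}\setminus B_r$. As before,

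$$y(r)\le\theta_2\,y(4r)+Cr^{2\eta}4^{-\ell(i)},$$

with $\theta_2<1$ independent of $\eta$. Choose $\eta\in(0,1)$ with $16^\eta\theta_2<1$. Iteration, starting from the bound on unit squares, gives

$$y(r)\le Cr^{2\eta}4^{-\ell(i)}\qquad\text{for }\min\{\hat h,1\}\le r\le1.$$

At the smallest of these radii we obtain $|\nabla\hat z|\le C2^{-\eta\ell(i)}$, since the gradient is piecewise constant. This pointwise bound gives the estimate of $y(r)$ for all smaller $r$. ∎

**Proof of Theorem 4.1.** By uniqueness, all iterates are symmetric.

*Scalar reduction.* Call the rings and the core of a mesh $\mathcal W_j$ its *cells*, and let $s_Z\Omega$ be the outer polygon of a cell $Z$. A symmetric finite element function has gradient $-t\nu$ on $Z$, where $\nu$ is the outer normal of the side of $\Omega$ in the given sector. The slopes $t$ of different cells are independent parameters. Hence (2.3) decouples into

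$$t^+=t-\frac{\alpha(t)-\sigma_Z}{\alpha'(t)},\qquad\alpha(t)=qt\langle t\rangle^{q-2},\qquad\sigma_Z=\operatorname{av}_Z(-\sigma\cdot\nu)\ge0. \tag{4.3}$$

We have $1+\sigma_Z\asymp s_Z^{-\gamma}$, so the root $t_Z=\alpha^{-1}(\sigma_Z)$ satisfies $\langle t_Z\rangle\asymp s_Z^{-\mu}$. On $[0,\infty)$, $\alpha$ is increasing and convex, with $\alpha(0)=0$ and $t\alpha'\le(q-1)\alpha$. With $\vartheta=(q-2)/(q-1)$ this gives

$$t_Z\le t^+\le\vartheta t+\frac{\sigma_Z}{\alpha'(t)}\quad(t\ge0),\qquad t^+-t_Z\le\vartheta(t-t_Z)\quad(t\ge t_Z). \tag{4.4}$$

*First phase.* Take $\mathcal T_k=\mathcal W_{nk^2}$ for $k\le K$. The core of $\mathcal T_k$ has radius $s=e^{-k^2}$. Its slope satisfies $\langle t\rangle\ge cs^{-\mu}$, trivially for $k=0$ and by (4.4) afterwards. For a cell $Z$ of $\mathcal T_{k+1}$ inside this core,

$$\sigma_Z/\alpha'(t)\le Cs_Z^{-\mu}(s/s_Z)^{\mu(q-2)}\le Ce^{2K}s_Z^{-\mu}.$$

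On all other cells the slope does not increase. Since $\vartheta<1$, induction gives $t_Z\le t\le Ce^{2K}s_Z^{-\mu}$ on every cell of $\mathcal T_K=\mathcal W_I$.

*Second phase.* Keep the mesh for $C(K+\log n)$ steps. By (4.4), we then have $0\le t-t_Z\le s_Z^{-\mu}/n$ on every cell. On a ring, $|\sigma+\sigma_Z\nu|\le Cs_Z^{-\gamma}/n$. Since $|a(\xi)-a(\xi')|\ge c\langle\xi\rangle^{q-2}|\xi-\xi'|$, the current iterate satisfies

$$|\nabla(u-u^*)|\le Cw/n\qquad\text{on }\Omega'. \tag{4.5}$$

*Third phase.* By (4.1), $A(\nabla u)\asymp w^{q-2}\mathrm{Id}$ with fixed constants whenever $|\nabla(u-u^*)|/w$ is small. Let $\eta$ be the corresponding exponent from Lemma 4.2. Define

$$\ell_*(i)=\Big\lfloor\frac{\beta(I-1-i)}{2n}\Big\rfloor,\qquad J_0=0,\quad J_{m+1}=\lfloor(1+\eta)J_m\rfloor+1,\qquad\ell_m=\min\{\ell_*,J_m\}.$$

These are level functions, and $\ell_{m+1}\le(1+\eta)\ell_m+1$. Take one step on each of $\mathcal T[\ell_1],\mathcal T[\ell_2],\dots$ until $\ell_m=\ell_*$. This requires $O(\log(K+1))$ steps.

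The core and its boundary edges are never refined. A symmetric function in $X$ is therefore constant on that boundary, and extends by a constant to the core. It follows that the Newton equation splits. The core slope continues to obey (4.3) and stays below $Cs_I^{-\mu}$. On $\Omega'$, a step $u\mapsto u^+$ gives the equation of Lemma 4.2 for $z=u^+-\Pi u^*$, with $\mathcal A=A(\nabla u)$ and

$$H=\big(a(\nabla u^*)-a(\nabla u)-\mathcal A\nabla(u^*-u)\big)+\mathcal A\nabla(u^*-\Pi u^*).$$

This holds first for symmetric $v\in X$, and then for all $v\in X$ by averaging over rotations.

Let $e_m=|\nabla(u-u^*)|/w$ after $m$ steps of this phase. We claim that, for a constant $M$ and all $i$,

$$[e_m]_i\le\frac Mn2^{-\ell_m(i)},\qquad e_m\le\frac Mn2^{-\eta\ell_m(i)}\ \text{ on ring }i. \tag{4.6}$$

For $m=0$ this follows from (4.5) if $M$ is large. Assume (4.6), with $M/n$ small. Taylor's formula, (2.2) and (4.1) give $|H|/w^{q-1}\le C(e_m^2+2^{-\ell_{m+1}(i)}/n)$ on ring $i$. Using both bounds in (4.6), we find

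$$[\,|H|/w^{q-1}]_i\le C\Big(\frac{M^2}{n^2}2^{-(1+\eta)\ell_m(i)}+\frac1n2^{-\ell_{m+1}(i)}\Big)\le\frac Cn\Big(\frac{M^2}n+1\Big)2^{-\ell_{m+1}(i)}.$$

Apply Lemma 4.2 and add the interpolation error. This yields (4.6) for $m+1$, with $M$ replaced by $C_3(M^2/n+1)$, where $C_3$ is independent of $M$ and $n$. Choosing $M\ge2C_3$ and then $n\ge M^2$ sufficiently large closes the induction.

*Error and work.* By (2.1) and (4.6), the final iterate satisfies

$$E\le Cs_I^\beta+C_n\sum_{i<I}s_i^\beta4^{-\ell_*(i)}\le Ce^{-\beta K^2}+C_n2^{-\beta K^2}\sum_{i\ge0}(2/e)^{\beta i/n}.$$

This proves II.

The first two phases use at most $C_nK^3$ triangles in total. The function $\ell_*$ takes each value on at most $C_n$ rings. So the mesh with levels capped at $J\le\ell_*(0)$ has at most $C_n(1+\ell_*(0)-J)4^J$ triangles. Summing over $J$ gives $C_n4^{\ell_*(0)}\le C_n2^{\beta K^2}$, which proves III. ∎

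## Conclusion

For the superquadratic model functional and the singular loads studied here, the choice of meshes cannot reduce the number of Newton steps below order $\sqrt{\log(1/\mathrm{TOL})}$. This holds on all nested shape regular meshes for the load of Theorem 3.2, and on mildly graded meshes for point singularities. In the planar example, a schedule between the two classical ones reaches this order with $O(1/\mathrm{TOL})$ triangles in total.

The attaining schedule is chosen in advance for a given tolerance, and its analysis uses symmetry. We have not shown that an a posteriori criterion finds it, or that the bound is attained for the load of Theorem 3.2. Exponents $p<1$ and damping factors tending to zero are not covered.
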